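# Short time lags and frozen features: minimax limits of two-step learning under an unknown circle action

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with an oracle for a group-invariant feature can reduce a hard classification problem to finding one threshold. We ask how much of this advantage remains when the feature must be learned from pairs of points on a common orbit. Our setting is the circle-action example of Fraser (2016), with uniform marginal, noiseless data and a bound on $\beta$ derivatives of the action, for an integer $\beta\ge3$. Time lags are uniform on $[0,\tau]$. Up to logarithmic factors, we determine the minimax risk for every number $n$ of labels, number $m$ of pairs, lag $\tau\le1$, and VC dimension $D$ allowed in the second step.

Two obstructions appear. First, there is a critical lag $m^{-1/4}$. The risk of the best learned and thresholded feature is $1/n+m^{-\beta/2}$ above this lag, and it deteriorates to $1/n+m^{-\beta^2/(2\beta+1)}$ for $\tau\le m^{-1/2}$. Second, at such short lags and in an explicit range with $n>m$, optimal learning requires $D$ to grow polynomially, although the true labels are a threshold function of a single feature.

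## 1 Introduction

Fraser (2016) explains the benefit of multi-step learning through structure in a joint statistical model. In one of her examples an unknown smooth action of $S^1$ foliates a cylinder by closed curves, and the label records on which side of one orbit a point lies. Uniform shattering shows that the problem is hard from labels alone. With oracle access to the invariant feature, only a threshold remains to be learned. Following Poggio et al. (2012), she points to time sequences, whose samples lie along orbits, as a source of such features. The same idea underlies slow feature analysis (Wiskott and Sejnowski, 2002).

It is natural to try to strengthen the example by replacing the oracle with finitely many temporal observations. We determine how far this can be done with pairs of observations, under a uniform smoothness bound.

The obstacle is drift. A sample of $m$ pairs resolves the action down to scale $h=m^{-1/2}$. The unresolved part, of size $h^\beta$, acts as noise even though every observation is exact. When lags are short, many local comparisons are needed to travel around an orbit, and their errors accumulate. We show that no learner can avoid this accumulation using pairs alone. Labels can remove it, but only if the second step has enough freedom to bend the learned orbits.

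Much is known about the gain from a *known* group (Bietti et al., 2021; Shao et al., 2022; Tahmasebi and Jegelka, 2023), and Göpfert et al. (2019) give examples where unlabeled points change a minimax rate. For learning from pairs, HaoChen et al. (2021) and Oberman (2026) prove upper bounds in terms of an augmentation graph. Tinati and Tu (2026) find the exact asymptotic risk of parametric two-stage estimators. Chua et al. (2021) separate frozen from fine-tuned representations when tasks share a representation only approximately. Here the invariance is exact, the action is nonparametric, and the lower bounds cover all learners of a given capacity.

The closest technical precedent is Monte Carlo integration of smooth functions. Random fine-scale bumps for lower bounds, and sampled corrections to an approximation for upper bounds, go back to Bakhvalov (1959). Heinrich and Sindambiwe (1999) treat integrals depending on a parameter. In our problem the curves of integration are themselves unknown, and the observations are nonlinear and couple distant locations. Our main construction makes these observations exactly invariant under shifts on the components of a subcritical random graph.

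Sections 2 and 3 give the model and the result. Sections 4 and 5 reduce the two bounds to constructions, which are carried out in Appendices A and B.

## 2 Statistical model and two-step learners

Let $J=\mathbb R/\mathbb Z$, $I=[0,1]$ and $X=J\times I$, with points $x=(u,v)$. Fix an integer $\beta\ge3$ and a number $B>1$. Let $\mathcal T$ be the set of $C^\beta$ functions $t:X\to I$ such that

$$t(u,0)=0,\qquad t(u,1)=1,\qquad \partial_vt\ge1/B,$$

and all partial derivatives of orders $1,\dots,\beta$ are at most $B$ in absolute value. Write $\Phi(u,\cdot)$ for the inverse of $t(u,\cdot)$. Then

$$\delta\cdot(u,v)=\big(u+\delta,\ \Phi(u+\delta,t(u,v))\big)$$

is an $S^1$-action with unit speed in the $J$-direction, and its orbits are the level curves of $t$. Fraser's projection map is the reparametrization $t(0,\cdot)^{-1}\circ t$.

For $t\in\mathcal T$ and $\theta\in I$, the label of $x$ is $f_{t,\theta}(x)=\mathbf 1\{t(x)\ge\theta\}$. The error $\operatorname{err}(f)$ of a classifier is the area of $\{f\ne f_{t,\theta}\}$. The learner receives two independent i.i.d. samples:

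- $n\ge1$ uniform points of $X$ with their labels;
- $m\ge1$ pairs $(x_i,x_i')$ with $x_i'=\delta_i\cdot x_i$, where $x_i$ is uniform on $X$ and $\delta_i$ is independent and uniform on $[0,\tau]$, $0<\tau\le1$.

**Definition.** A *two-step learner of capacity $D$* uses the pairs to choose a class $\mathcal C$ of classifiers with VC dimension at most $D$. It then uses all the data to choose $\hat f\in\mathcal C$. For $D\in\{1,2,\dots,\infty\}$ put

$$R(n,m,\tau,D)=\inf\ \sup_{t,\theta}\ \mathbb E\operatorname{err}(\hat f),$$

the infimum being over such learners.

Learners may be randomized and may know $\beta,B,\tau$. We make the usual measurability assumptions. Learning a real feature, freezing it and thresholding it has capacity 1. A linear classifier on $k$ frozen features has capacity $k+1$. The case $D=\infty$ includes every learner.

Throughout, $c$ and $C$ denote positive constants depending only on $\beta$ and $B$.

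## 3 The minimax risk

Set

$$h=m^{-1/2},\qquad \lambda=\max(\tau,h),\qquad d_*=h/\lambda^2,$$

and for integers $d\ge1$ define

$$a(d)=\min\Big\{d^{-\beta},\ \ h^\beta\max(1,d_*/d)^{\beta/(2\beta+1)}\Big\}.\tag{1}$$

Note that $d_*\le1/\lambda\le1/h$, that $a(d)$ is nonincreasing, and that $d^\beta a(d)$ is nondecreasing.

**Theorem 1.** *In the model of Section 2, for all $n,m,\tau,D$,*

$$c\min_{1\le d\le D}\Big\{\frac dn+a(d)\Big\}\ \le\ R(n,m,\tau,D)\ \le\ C\min_{1\le d\le D}\Big\{\frac{d\log 2n}{n}+(\log 2m)^\beta a(d)\Big\}.$$

Write $\approx$ for equality up to constants and powers of $\log2m$ and $\log2n$.

**Corollary 2.** *In the same model:*

*(i) For $D=1$, and for any fixed finite $D$ with constants depending on $D$,*

$$R\approx\frac1n+\begin{cases}m^{-\beta/2},&\tau\ge m^{-1/4},\\ (m^{\beta+1}\tau^2)^{-\beta/(2\beta+1)},&m^{-1/2}\le\tau\le m^{-1/4},\\ m^{-\beta^2/(2\beta+1)},&\tau\le m^{-1/2}.\end{cases}$$

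*(ii) For $D=\infty$,*

$$R\approx\frac1n+\begin{cases}\min\{n^{-\beta/(\beta+1)},\ m^{-\beta/2}\},&\tau\ge m^{-1/4},\\ \min\{n^{-\beta/(\beta+1)},\ (m^\beta n)^{-\beta/(3\beta+1)}\},&\tau\le m^{-1/2}.\end{cases}$$

*(iii) Suppose $\tau\le m^{-1/2}$ and $m^{\beta^2/(2\beta+1)}\le n\le m^{(\beta+1)/2}$, and let*

$$D_0=\big(n^{2\beta+1}/m^{\beta^2}\big)^{1/(3\beta+1)}.$$

*Capacity $\lceil D_0\rceil$ attains the rate in (ii) up to logarithmic factors, while for $D\le D_0$,*

$$R\ge c\,(D_0/D)^{\beta/(2\beta+1)}\,(m^\beta n)^{-\beta/(3\beta+1)}.$$

*Proof.* For (i), evaluate $a(1)$ and use $a(d)\ge d^{-\beta}a(1)$. For (ii), note that $a(d)=\min\{d^{-\beta},m^{-\beta/2}\}$ in the first case and $a(d)=\min\{d^{-\beta},(m^\beta d)^{-\beta/(2\beta+1)}\}$ in the second. For fixed $p>0$, the minimum of $d/n+bd^{-p}$ over $d\ge1$ has order $1/n+(bn^{-p})^{1/(1+p)}$. In (iii), $D_0$ lies in $[1,\sqrt m]$ and solves $d/n=(m^\beta d)^{-\beta/(2\beta+1)}$. The last claim is the bound $R\ge c\,a(D)$. ∎

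The term $n^{-\beta/(\beta+1)}$ is the classical rate for estimating a smooth boundary from labels (Korostelev and Tsybakov, 1993), and $1/n$ is the rate with the oracle. By (ii), matching the oracle takes about $n^{2/\beta}$ pairs at long lags. At short lags it takes about $n^{2/\beta+1/\beta^2}$, whatever the learner.

At long lags, the better of two simple strategies is optimal up to logarithms: ignore the pairs, or freeze a feature. At short lags both can fail. For example, let $\beta=3$, $n=m^{12/7}$ and $\tau\le m^{-1/2}$. Both strategies then have risk about $m^{-90/70}$. The optimum is about $m^{-99/70}$, and it requires capacity about $m^{3/10}$.

## 4 Uniform shattering that pairs do not resolve

We adapt Fraser's $\gamma$-uniform shattering by letting each labeling be realized by a random action.

**Definition.** An *$(M,\gamma)$-family* consists of disjoint sets $S_1,\dots,S_M\subset X$, each of area $\gamma/M$, and for each $\omega\in\{0,1\}^M$ a random $t\in\mathcal T$ such that $f_{t,1/2}=\omega_j$ on $S_j$ for all $j$.

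Let $\mu_\omega$ be the law of the pairs and $\mu_\omega^+$ the law of all the data, both averaged over $t$, with $\theta=1/2$. The family is *hidden from the pairs* if $\mathrm{TV}(\mu_\omega,\mu_{\omega'})\le1/4$ whenever $\omega,\omega'$ differ in one coordinate. It is *hidden from all data* if the same holds for $\mu^+$.

**Lemma 3.** *There is an absolute integer $K\ge8$ with the following properties.*

*(a) An $(M,\gamma)$-family hidden from all data forces $R(n,m,\tau,\infty)\ge3\gamma/8$.*

*(b) An $(M,\gamma)$-family hidden from the pairs, with $M\ge KD$, forces $R(n,m,\tau,D)\ge\gamma/160$ for every $n$.*

*Proof.* Draw $\omega$ uniformly. Part (a) is the argument of Assouad (1983). For $x\in S_j$, the value $\hat f(x)$ is a test of $\omega_j$, so it errs with probability at least $(1-\frac14)/2$. Integrate over $x$.

For (b), let $Z$ consist of the pairs and the learner's random seed. The binary entropy of $p$ is at least $2\min(p,1-p)$ bits. Hence $\omega_j$ has conditional entropy at least $3/4$ given $Z$ and the other coordinates. By the chain rule, $\omega$ has conditional entropy at least $3M/4$ given $Z$.

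Let $\nu$ be the uniform probability on $\bigcup S_j$. Let $\Omega$ be the set of labelings of the $S_j$ that lie within $\nu$-distance $1/40$ of some member of $\mathcal C$. This set is determined by $Z$. Take a maximal subset of $\Omega$ with pairwise Hamming distances greater than $M/10$. It yields equally many members of $\mathcal C$ at pairwise $\nu$-distance greater than $1/20$.

By Haussler (1995), an $\epsilon$-separated subset of a class of VC dimension at most $D$ has at most $e(D+1)(2e/\epsilon)^D$ elements. A Hamming ball of radius $M/10$ has at most $2^{0.47M}$ elements. For $K$ large we therefore have

$$|\Omega|\le e(D+1)(40e)^D\,2^{0.47M}\le2^{M/2}.$$

With $p=\Pr(\omega\in\Omega)$, Fano's argument gives $3M/4\le1+pM/2+(1-p)M$, so $p\le3/4$. If $\omega\notin\Omega$, every member of $\mathcal C$ has error at least $\gamma/40$. ∎

**Proposition 4.** *For every integer $d\ge1$ there is an $(M,\gamma)$-family hidden from the pairs with $M\ge Kd$ and $\gamma\ge c\,a(d)$. If $n\,a(d)\le d$, this family is hidden from all data.*

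The proof is in Appendix A.

*Proof of the lower bound in Theorem 1.* Take $t(u,v)=v$ and $\theta\in\{\frac12,\frac12+\frac1{2n}\}$. With probability at least $1/2$ the data do not distinguish the two thresholds. Hence $R\ge1/(8n)$.

Let $d_0$ be the least $d$ such that $n\,a(d)\le d$ or $d=D$. Lemma 3 and Proposition 4 give $R\ge c\,a(d_0)$. If $d_0=1$, the proof is complete. Otherwise $d=d_0-1$ satisfies $d/n<a(d)\le2^\beta a(d_0)$, so $R\ge c\,(d/n+a(d))$. ∎

## 5 A two-step learner attaining the bound

**Proposition 5.** *For every integer $d\ge1$ one can choose from the pairs a class $\mathcal C$ of VC dimension at most $d$ such that, for all $t\in\mathcal T$ and $\theta\in I$,*

$$\mathbb E\inf_{f\in\mathcal C}\operatorname{err}(f)\le C(\log2m)^\beta a(d).$$

The proof is in Appendix B.

*Proof of the upper bound in Theorem 1.* Minimize the empirical error $\operatorname{err}_n$ over $\mathcal C$. We use the relative deviation bound of Vapnik and Chervonenkis (Boucheron et al., 2005, Section 5.1). It implies that, with probability at least $1-\eta$, every $f\in\mathcal C$ satisfies

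$$\operatorname{err}(f)\le2\operatorname{err}_n(f)+C\,\frac{d\log2n+\log(1/\eta)}n.$$

Conditionally on the pairs, the minimizer thus has expected error at most $2\inf_{\mathcal C}\operatorname{err}+Cd\log(2n)/n$. Apply Proposition 5 with the best $d\le D$. ∎

## A The hidden drift example in detail

We prove Proposition 4. Fix two smooth functions on $\mathbb R$:

- $\psi$, with values in $[0,2]$, supported in $(0,1)$ and equal to 2 on $[\frac14,\frac34]$;
- $\chi$, with values in $[0,1]$, supported in $(-\frac14,\frac14)$ and equal to 1 on $[-\frac18,\frac18]$.

Given $M$, let $J_j=[\frac{j-1}M,\frac jM]$ and let $J_j^\circ$ be its middle quarter. Put

$$\sigma_\omega(u)=\sum_{j=1}^M(2\omega_j-1)\,\psi(Mu-j+1).$$

We will choose a small constant $\varepsilon$, and then a small constant $\kappa$. In this appendix $C$ depends on neither, and $C_\varepsilon$ may depend on $\varepsilon$.

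### A.1 The case $d>\varepsilon d_*$

Here it is enough to place bumps between the sample points. We have

$$\min(1/d,h)^\beta\le a(d)\le C_\varepsilon\min(1/d,h)^\beta.$$

Let $M=\lceil K\max(d,1/h)\rceil$ and $\ell=1/M$, and set

$$t(u,v)=v+\kappa\ell^\beta\sigma_\omega(u)\,\chi\big((v-\tfrac12)/\ell\big).$$

For small $\kappa$ this lies in $\mathcal T$. The sets $S_j=J_j^\circ\times\{|v-\frac12|<\kappa\ell^\beta\}$ give an $(M,\kappa\ell^\beta/2)$-family.

Flipping $\omega_j$ changes $t$ only on $J_j\times\{|v-\frac12|<\ell/4\}$. The heights of the two points of a pair differ by at most $4\kappa\ell^\beta\le\ell/4$. So the $i$th pair is unchanged unless $|v_i-\frac12|<\ell/2$ and one of $u_i$, $u_i+\delta_i$ lies in $J_j$. Some pair changes with probability at most $2m\ell^2\le1/32$. Some label changes with probability at most $4n\kappa\ell^{\beta+1}\le4\kappa\,n\,a(d)/d$. This proves the proposition in this case.

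### A.2 The case $d\le\varepsilon d_*$

Put $b=2(2\beta+3)^2$ and $A=\max(8\beta K,2b)$, and define

$$M=Kd,\qquad N=\lceil A/h\rceil,\qquad H=h\,(\varepsilon d_*/d)^{1/(2\beta+1)}.$$

From $1\le d\le\varepsilon d_*$ and $d_*\le1/\lambda\le1/h$ we obtain

$$h\le H\le1/d,\qquad\lambda\le1/d,\qquad H^\beta\le h,\qquad H^{2\beta+1}d\lambda^2=\varepsilon h^{2\beta+2},\tag{2}$$

and $H^\beta\le a(d)\le C_\varepsilon H^\beta$. We will conceal a slow drift of size $H^\beta$ beneath fast random oscillations of the smaller size $h^\beta$.

**A random field.** Let $\varphi$ be the convolution of $\beta+1$ copies of $\mathbf 1_{[-1/2,1/2]}$ with a smooth probability density supported in $[-\frac12,\frac12]$. It is nonnegative and supported in $(-\beta,\beta)$, and its integer translates sum to 1. Differentiating an indicator factor produces a difference operator. Hence, for $k\le\beta$, the $k$th derivative of $\sum_i\alpha_i\varphi(\cdot-i)$ is at each point a convex combination of $k$th differences of $(\alpha_i)$.

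A *node* is a point $q=(u_q,v_q)$ of the grid of mesh $1/N$ on $J\times\mathbb R$ with $|v_q-\frac12|\le H$. The functions

$$\varphi_q(u,v)=\varphi(N(u-u_q))\,\varphi(N(v-v_q)),$$

read periodically in $u$, sum to 1 on the strip $X_H=\{|v-\frac12|\le H/2\}$. Let the $\xi_q$ be independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. On $X_H$ define

$$F=\sum_qz_q\varphi_q,\qquad z_q=\kappa H^\beta\sigma_\omega(u_q)+\kappa h^\beta\xi_q.$$

Then $|F|\le3\kappa H^\beta$. By the property of $\varphi$ just noted and (2), each derivative of $F$ of order $k\le\beta$ is bounded by

$$C\kappa\,(H^\beta M^k+h^\beta N^k)\le C\kappa H^{\beta-k}.\tag{3}$$

Since $\beta/N\le1/(8M)$, we also have

$$(2\omega_j-1)F(u,v)\ge\kappa H^\beta\qquad\text{for }u\in J_j^\circ.\tag{4}$$

**The action.** Let $e_r$ be the time-$r$ flow of $\dot v=\chi((v-\frac12)/H)$. It fixes every $v$ with $|v-\frac12|\ge H/4$. Define

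$$t(u,v)=e_{F(u,v)}(v)\ \text{ on }X_H,\qquad t(u,v)=v\ \text{ elsewhere}.$$

This function is smooth. On $X_H$ we have $t-v=H\,\Gamma(F/H,(v-\frac12)/H)$, where $\Gamma$ is a fixed smooth function with $\Gamma(0,\cdot)=0$. In the rescaled coordinates $x/H$, the function $F/H$ and its derivatives up to order $\beta$ are at most $C\kappa H^{\beta-1}$, by (3). The chain rule therefore bounds the derivatives of $t-v$ of order $k\le\beta$ by $C\kappa H^{\beta-k}$. So $t\in\mathcal T$ for small $\kappa$.

Since $|F|\le H/8$, we have $e_{-F}(\frac12)=\frac12-F$. Thus on $X_H$,

$$f_{t,1/2}(u,v)=\mathbf 1\{v-\tfrac12+F(u,v)\ge0\}.$$

By (4), the sets $S_j=J_j^\circ\times\{|v-\frac12|<\kappa H^\beta\}$ give an $(M,\kappa H^\beta/2)$-family. Labels outside the *band* $\{|v-\frac12|\le3\kappa H^\beta\}$ do not depend on $z$.

**What a pair reveals.** Call the $(x_i,\delta_i)$ and the positions of the labeled points the *design*. Its law does not depend on $t$.

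If $|v_i-\frac12|\ge H/4$, the second point of the pair has height $v_i'=v_i$. Otherwise $|v_i'-v_i|\le6\kappa H^\beta\le1/N$, by (2) and for small $\kappa$. By the group law of the flow, $v_i'$ is the unique solution in this range of

$$v'=e_{F(u_i,v_i)-F(u_i+\delta_i,\,v')}(v_i).\tag{5}$$

Let $\mathcal N_i$ be the set of nodes within sup-distance $(\beta+1)/N$ of $(u_i,v_i)$ or of $(u_i+\delta_i,v_i)$. Because the $\varphi_q$ sum to 1, equation (5) involves $z$ only through the differences $z_q-z_{q'}$ with $q,q'\in\mathcal N_i$.

Form a graph by joining two nodes whenever they lie in a common $\mathcal N_i$. Given the design, *the pairs are a function of the differences of $z$ within components of this graph.*

**The components are small.** Adjacent nodes have horizontal distance at most $2\lambda$. Let $\rho_q$ be the largest graph distance from $q$ to a node of its component.

A shortest path uses distinct indices $i$ for its edges. The sets $\mathcal N_i$ are independent, have at most $b$ elements, and contain any given node with probability at most $b/N^2$. Counting paths gives

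$$\Pr(\rho_q\ge k)\le(mb^2/N^2)^k\le2^{-k}.\tag{6}$$

**Flipping one bit.** Flipping $\omega_j$ replaces $z$ by $z+\Delta$, where $\Delta_q=\pm2\kappa H^\beta\psi(Mu_q-j+1)$. Choose a root in each component, and write $o(q)$ for the root of the component of $q$. Put

$$\Delta'_q=\Delta_q-\Delta_{o(q)}.$$

The vectors $z+\Delta$ and $z+\Delta'$ have the same differences within components. Given the design, the total variation distance between the two laws of the pairs is therefore at most that between $z$ and $z+\Delta'$.

Total variation is at most the $L^2$ distance between square roots of densities, and the square of this distance is subadditive over products. For a shift of $\xi_q$ by $s$, that square is at most $\pi^2s^2/4$, since the derivative of the root density has squared norm $\pi^2/4$. The conditional total variation is thus at most

$$\frac{\pi}{2\kappa h^\beta}\,\|\Delta'\|_2.\tag{7}$$

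If $\rho_q=k$, then $|\Delta'_q|\le C\kappa H^\beta M\lambda k$. Moreover $\Delta_q'=0$ unless $u_q$ is within $2\lambda k$ of $J_j$. For $k\ge1$, at most $CN^2H(1/M+\lambda k)\le CN^2Hk/d$ nodes are this close. By (6) and (2),

$$\mathbb E\|\Delta'\|_2^2\le C\kappa^2H^{2\beta+1}d\lambda^2N^2\sum_{k\ge1}k^32^{-k}\le C\varepsilon\kappa^2h^{2\beta}.$$

Averaging (7) over the design gives $\mathrm{TV}(\mu_\omega,\mu_{\omega'})\le C\sqrt\varepsilon$. Fix $\varepsilon$ so that this bound is at most $1/8$.

**Adding the labels.** Say that a component *meets* $J_j$ if it contains a node with $u_q\in J_j$. Call the design *bad* if some labeled point $x$ in the band has $\varphi_q(x)\ne0$ for a node $q$ whose component meets $J_j$.

If the design is not bad, the labels depend only on the values of $z$ on components that do not meet $J_j$. There $\Delta=\Delta'=0$. So (7) also bounds the conditional total variation for all the data.

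A labeled point $x$ has $\varphi_q(x)\ne0$ for at most $C$ nodes. If it makes the design bad through a node with $\rho_q=k$, then it lies within horizontal distance $2\lambda(k+1)$ of $J_j$. The labeled points are independent of the graph, so (6) gives

$$\Pr(\text{bad})\le Cn\kappa H^\beta\sum_{k\ge0}2^{-k}\Big(\frac1M+4\lambda(k+1)\Big)\le C\kappa\,\frac{n\,a(d)}d.$$

If $n\,a(d)\le d$ and $\kappa$ is small, this is at most $1/8$. Then $\mathrm{TV}(\mu^+_\omega,\mu^+_{\omega'})\le1/4$, and Proposition 4 is proved. ∎

## B Learning the feature in detail

We prove Proposition 5 by treating the two entries of the minimum (1) separately.

The boundary $v=\Phi(u,\theta)$ has derivatives up to order $\beta$ bounded by $C$. Consider the classifiers $\mathbf 1\{v\ge P(u)\}$, where $P$ is a polynomial of degree less than $\beta$ on each of $\lfloor d/\beta\rfloor$ equal arcs. They have VC dimension at most $d$ and approximation error at most $Cd^{-\beta}$. For $d<\beta$ a constant classifier suffices. This handles the first entry.

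For the second entry we may assume that $m$ is large. Let $N=\lfloor(m/(A\log m))^{1/2}\rfloor$, where $A$ is now a new large constant. *In this appendix we redefine $h=1/N$, and redefine $\lambda$ and $d_*$ accordingly.* Both $h$ and $d_*$ grow by a factor at most $C\sqrt{\log m}$, so the second entry grows by a factor at most $C(\log m)^\beta$. It suffices to obtain approximation error $CH^\beta$, where

$$H=h\max(1,d_*/d)^{1/(2\beta+1)}\in[h,\tfrac12].$$

### B.1 A nearly invariant feature

Let $m_1=\lfloor m/2\rfloor$. Fix a sequence that is uniformly dense in $\mathcal T$, and let $g$ be its first member satisfying

$$|g(x_i')-g(x_i)|\le\tau h^\beta\qquad(i\le m_1).$$

Such a member exists because $t(x_i')=t(x_i)$. Fitting a smooth function with prescribed boundary values to pairs is also the basis of the numerical method of Ruth and Bindel (2023).

For the analysis we use the true coordinates $(u,s)$, where $s=t(u,v)$. The action is then translation in $u$, and area has density $\partial_s\Phi\in[1/B,B]$. Put

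$$G(u,s)=g(u,\Phi(u,s)),\qquad Q(u,s)^2=\tau^{-3}\int_0^\tau\big(G(u+\delta,s)-G(u,s)\big)^2d\delta.$$

The derivatives of $G$ up to order $\beta$ are bounded by $C$. Each $G(u,\cdot)$ maps $I$ onto $I$, with $\partial_sG\ge B^{-2}$.

**Lemma 6.** *With probability at least $1-m^{-\beta}$, for every $s\in I$,*

$$\int_JQ(u,s)^2\,du\le C\frac{h^{2\beta}}{\lambda^2},\qquad\int_J\partial_uG(u,s)^2\,du\le Ch^{2\beta-2}.\tag{8}$$

*Proof.* The variables $Z_i=(u_i,s_i,\delta_i)$ have density between $1/(B\tau)$ and $B/\tau$. Let $V$ be a space of functions of dimension $p\ge1$ such that $\sup f^2\le L\,\mathbb Ef(Z_1)^2$ for all $f\in V$. By the matrix Chernoff bound (Tropp, 2012; see Cohen et al., 2013), with probability at least $1-pe^{-m_1/(8L)}$,

$$\frac1{m_1}\sum_{i\le m_1}f(Z_i)^2\ge\frac12\mathbb Ef^2\qquad\text{for all }f\in V.$$

Suppose also that all $f\in V$ vanish outside an event of probability $\pi_0$. Then $\pi_0\ge1/L$, and with probability at least $1-e^{-m_1/(3L)}$ the event occurs at most $2m_1\pi_0$ times. Together these give

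$$\mathbb Ef^2\le4\pi_0\max_{i\le m_1}f(Z_i)^2\qquad(f\in V).\tag{9}$$

We will use $N^2$ spaces, none depending on $g$, each with $p\le CN$ and $L\le CN^2$. For $A$ large, (9) holds for all of them with probability at least $1-m^{-\beta}$. Divide the $(u,s)$-cylinder into cells of side $h$, and let $S$ range over the grid intervals of $I$.

*Case $\tau\ge4h$.* Let $k=\lfloor\tau/h\rfloor$. Let $U$ range over the $N$ arcs made of $k$ consecutive grid intervals, each lifted to an interval of $\mathbb R$. Then $\tau/2\le|U|\le\tau$.

Consider functions $P$ on $U\times S$ that are polynomials of degree less than $\beta$ on each cell and satisfy $\int_UP(u,s)\,du=0$ for every $s$. Put $f_P=P(u+\delta,s)-P(u,s)$ if $u,u+\delta\in U$ and $s\in S$, and $f_P=0$ otherwise. Then

$$\mathbb Ef_P^2\ge\frac{|U|}{B\tau}\iint P^2\ge\frac1{2B}\iint P^2,\qquad\sup f_P^2\le Ch^{-2}\iint P^2.$$

The second inequality is equivalence of norms on polynomials in one cell. So $L\le CN^2$, and also $\pi_0\le B\tau h$.

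Approximate $G$ by a Taylor polynomial on each cell, and subtract the mean over $U$ of the approximation, denoted $c_U(s)$. This gives a function $P$ as above with

$$G=P+c_U+O(h^\beta),\qquad\partial_uG=\partial_uP+O(h^{\beta-1}).$$

By the choice of $g$, we have $|f_P(Z_i)|\le Ch^\beta$ for $i\le m_1$. Hence (9) gives $\iint P^2\le C\tau h^{2\beta+1}$. Equivalence of norms in each cell now yields, for every $s\in S$,

$$\int_U\Big((G-c_U)^2+h^2(\partial_uG)^2\Big)du\le C\tau h^{2\beta}.\tag{10}$$

Each point lies in $k$ of the $N$ arcs, and $N\tau/k\le2$. Summing (10) gives the second bound in (8).

If $\delta\le kh/4$, the segment $[u,u+\delta]$ lies in at least $k/2$ arcs. So (10) also gives

$$\|G(\cdot+\delta,s)-G(\cdot,s)\|_{L^2(J)}\le Ch^\beta.$$

Every $\delta\le\tau$ is a sum of eight such lags, so the triangle inequality extends this to all $\delta\le\tau$. The first bound in (8) follows.

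*Case $\tau<4h$.* Let $U$ range over the arcs of eight grid intervals, and let $U_0$ be the first half of $U$. For a single polynomial $P$ of degree less than $\beta$ on $U\times S$, put $f_P=P(u+\delta,s)-P(u,s)$ if $(u,s)\in U_0\times S$, and $f_P=0$ otherwise. For $0<\delta\le4h$,

$$\iint_{U_0\times S}\big(P(u+\delta,s)-P(u,s)\big)^2\,du\,ds\ge c\,\delta^2h^2\sup_{U\times S}|\partial_uP|^2.$$

To see this, rescale to $h=1$. The difference quotient extends continuously to $\delta=0$, and for each $\delta\in[0,4]$ it vanishes identically only if $\partial_uP=0$. Compactness gives the inequality.

It follows that $\mathbb Ef_P^2\ge c\tau^2h^2\sup|\partial_uP|^2\ge ch^2\sup f_P^2$. So again $L\le CN^2$, and now $\pi_0\le4Bh^2$.

Take $P$ to be a Taylor polynomial of $G$. Then $|\partial_u(G-P)|\le Ch^{\beta-1}$, and hence $|f_P(Z_i)|\le C\tau h^{\beta-1}$. By (9), $\sup|\partial_uP|\le Ch^{\beta-1}$. Thus $|\partial_uG|$ and $Q$ are at most $Ch^{\beta-1}$ everywhere. Since $\lambda\le4h$, (8) follows. ∎

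The exceptional event contributes at most $m^{-\beta}\le H^\beta$ to the expected error. From now on we condition on the first $m_1$ pairs and assume (8).

### B.2 Correcting the drift

The feature $g$ may still drift by order $h^{\beta-1}$ along an orbit. We estimate this drift from the remaining pairs.

Fix a smooth kernel $\Lambda$ supported in $[0,1]$, with integral 1 and vanishing moments of orders $1,\dots,\beta-1$. For $z\in I$ put $\Lambda_z(z')=H^{-1}\Lambda(\pm(z'-z)/H)$, with the plus sign exactly when $z\le1/2$. Its support then lies in $I$.

For $u\in[0,1)$ let $u_0=\lfloor du\rfloor/d$, the left end of the *sector* of length $1/d$ containing $u$. Define

$$\widehat\Delta(u,z)=\frac2{\tau(m-m_1)}\sum_{i>m_1}\mathbf 1\{u_0\le u_i\le u\}\,\Lambda_z(g(x_i))\,\partial_vg(x_i)\,\big(g(x_i')-g(x_i)\big),$$

$$\hat t(u,v)=g(u,v)-\widehat\Delta\big(u,g(u,v)\big).$$

Let $\mathcal C$ consist of the classifiers that equal $\mathbf 1\{\hat t\ge\theta_j\}$ on the $j$th sector, with $\theta_1,\dots,\theta_d\in\mathbb R$. Two points in one sector cannot be shattered, so $\mathcal C$ has VC dimension at most $d$.

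Introduce the local average

$$\bar G(u,s)=\frac2{\tau^2}\int_0^\tau(\tau-w)\,G(u+w,s)\,dw.$$

It satisfies $\partial_s\bar G\ge B^{-2}$. Integration by parts and Cauchy–Schwarz give

$$\partial_u\bar G=\frac2{\tau^2}\int_0^\tau\big(G(u+\delta,s)-G(u,s)\big)d\delta,\qquad|\partial_u\bar G|\le2Q,\qquad|\bar G-G|\le2\tau Q.\tag{11}$$

We claim that for every $s\in I$,

$$\int_J\mathbb E\Big(\hat t(u,\Phi(u,s))-\bar G(u_0,s)\Big)^2du\le CH^{2\beta}.\tag{12}$$

**Bias.** Fix $(u,s)$, and put $z=G(u,s)$ and $W(w,r)=\Lambda_z(G(w,r))\,\partial_sG(w,r)$. Since $\partial_vg\,\partial_s\Phi=\partial_sG$, (11) gives

$$\mathbb E\widehat\Delta(u,z)=\int_{u_0}^u\int_IW(w,r)\,\partial_u\bar G(w,r)\,dr\,dw.\tag{13}$$

By (8), $|G(w,r)-G(u,r)|\le Ch^{\beta-1}$ for all $w,r$. In particular, $W(w,r)=0$ unless $|r-s|\le CH$. Expand $G(w,\cdot)-G(u,\cdot)$ to degree $\beta-1$ on intervals of length $H$, and use equivalence of norms on polynomials. This gives

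$$|\partial_sG(w,r)-\partial_sG(u,r)|\le C\big(h^{\beta-1}/H+H^{\beta-1}\big).$$

Consequently

$$|W(w,r)-W(u,r)|\le CH^{-1}\big(h^{\beta-1}/H+H^{\beta-1}\big).$$

Also $\int_J|\partial_u\bar G(w,r)|\,dw\le Ch^{\beta-1}$, by (8) and (11). Replacing $W(w,r)$ by $W(u,r)$ in (13) therefore costs at most

$$C\big(h^{\beta-1}/H+H^{\beta-1}\big)h^{\beta-1}\le CH^{2\beta-3}\le CH^\beta,$$

where we used $\beta\ge3$.

After this replacement, (13) becomes $\int_IW(u,r)\big(\bar G(u,r)-\bar G(u_0,r)\big)dr$. Substitute $z'=G(u,r)$. The integral then pairs $\Lambda_z$ with a function of bounded $C^\beta$ norm, so the moment conditions give

$$\mathbb E\widehat\Delta(u,z)=\bar G(u,s)-\bar G(u_0,s)+O(H^\beta).$$

The bias in (12) is thus $G(u,s)-\bar G(u,s)+O(H^\beta)$. By (8), (11) and $\tau\le\lambda$, its square has integral at most $CH^{2\beta}$.

**Variance.** By independence,

$$\operatorname{Var}\widehat\Delta(u,z)\le\frac C{mH^2}\int_{|r-s|\le CH}\int_{u_0}^{u_0+1/d}Q(w,r)^2\,dw\,dr.$$

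Integrate over $u$, and use (8) and $1/m\le h^2$. The result is at most

$$\frac{Ch^{2\beta}}{mHd\lambda^2}\le C\,\frac{h^{2\beta+1}}H\cdot\frac{d_*}d\le CH^{2\beta}.$$

This proves (12).

**Classification error.** On the sector starting at $u_0$, take the threshold $\bar G(u_0,\theta)$. A point with coordinates $(u,s)$ can be misclassified only if

$$|\hat t(u,\Phi(u,s))-\bar G(u_0,s)|\ge B^{-2}|s-\theta|.$$

By (12) and Markov's inequality, this member of $\mathcal C$ has expected error at most

$$B\int_I\min\Big\{1,\frac{CH^{2\beta}}{(s-\theta)^2}\Big\}\,ds\le CH^\beta.$$

This proves Proposition 5, and completes the proof of Theorem 1. ∎

## C Further discussion

The lower bound uses only that the lags are i.i.d., independent of the starting points, and at most $\tau$. It therefore holds for any such lag distribution, including a fixed frame rate. The upper bound relies on uniform lags, and we make no claim about its computational cost. We have not determined the exact logarithmic factors, nor treated noisy observations or orbits of higher dimension.

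Fraser (2016, Appendix C) discusses top-down plasticity, in which a later task prompts changes to an earlier representation, and suggests changing learning environments as a cause. Corollary 2(iii) exhibits a cause that needs no change of environment. The action is fixed, the invariance is exact, and one feature suffices to express the labels. Even so, in that regime every feature learned from the pairs alone drifts too far along the orbits. A learner that lets the labels adjust it separately on polynomially many sectors does polynomially better.
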